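# A SHORT PROOF OF EXACT RECOVERY FOR THE GRAPH-GUIDED BOOLEAN RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of *Graph-Guided Sparse Learning via Boolean Relaxation*: on Gaussian instances, the true support is the unique solution of the relaxation with high probability. Deleting one column of the design reduces each coordinate of the optimality certificate to a one-feature problem. A single identity then bounds the effective noise in all of these problems. The only tail bounds needed are those of scalar normal and chi-square variables. We keep the original threshold 6.8 and both original rates, with explicit constants. We also make precise how the theorem depends on the graph weight and the noise level, and show that neither dependence can be removed.

## 1 INTRODUCTION

When the features of a regression problem are linked by a known graph, it is natural to prefer supports that cut few edges. Anonymous (n.d.), referred to below as GGSL, expresses this preference through a quadratic penalty on the indicator vector of the support. For least squares, the resulting Boolean relaxation is

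$$P_{\rm BR}=\min_{u\in\mathcal U}\Big\{\Psi(u)=\tfrac12\,y^\top M(u)^{-1}y+\mu\,u^\top Hu\Big\},\qquad M(u)=I+\frac1\rho\sum_{i=1}^d u_iX_iX_i^\top. \tag{1}$$

Here $\mathcal U=\{u\in[0,1]^d:\sum_i u_i\le k\}$, the $X_i$ are the columns of the design $X\in\mathbb R^{n\times d}$, and $y$ is the response. The weights satisfy $\rho>0$ and $\mu\ge0$. The matrix $H$ is symmetric positive semidefinite, the main case being the graph Laplacian $L$.

The main theorem of GGSL, its Theorem 3.1, concerns a Gaussian ensemble with noise level $\gamma$. It states that if $\rho=n^{1/2+\delta}$ is large enough relative to the edges leaving the true support, then (1) recovers that support uniquely with probability exceeding

$$1-d\exp\big(-\Omega(n^{2\delta}/(\gamma^2k))\big)-d\exp\big(-\Omega(n^{1-2\delta})\big). \tag{2}$$

We prove this theorem from first principles.

### 1.1 RELATED WORKS

Two lines of work bear on our proof. The first concerns Boolean relaxations. Pilanci et al. (2015) introduced (1) for $\mu=0$ and characterized exactness by the correlations between the columns and a ridge residual; see also Dong (2016) and Bertsimas et al. (2020). Their Gaussian analysis splits each correlation into signal and noise, and handles the signal through the singular value decomposition of the support columns and bounds on the singular values. Wang et al. (2023) extended the framework to groups. GGSL adds the graph term using a normal-cone computation with $2d+1$ multipliers, and imports all its probability estimates for Theorem 3.1 from Lemmas D.1 and D.2 of Wang et al. (2023). This is the only earlier proof of the theorem that we know. We keep its certificate and its thresholds 0.8 and 0.2, and replace the probabilistic analysis.

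The second line supplies our techniques. Leaving out one predictor is a standard way to control coordinates of regularized estimators (El Karoui, 2013; Han & Shen, 2022). Conditioning to make off-support correlations Gaussian is familiar from the Lasso (Wainwright, 2009). The vector $h$ below is, up to scale, the certificate of Fuchs (2004). Dossal et al. (2012, Section 3.3) use the classical chi-square law of its inverse squared norm, together with a Lasso counterpart of our residual identity (9). Our contribution is to combine these ideas into a short proof for (1).

### 1.2 A MOTIVATING EXAMPLE

Suppose there is one relevant feature, so that $y=w_1X_1+\epsilon$. Its ridge coefficient $z_1$ satisfies

$$z_1-w_1=\frac{X_1^\top\epsilon-\rho w_1}{\rho+\|X_1\|^2}.$$

This is easy to bound, because $\|X_1\|^2$ is chi-square and $X_1^\top\epsilon$ is normal given $\epsilon$.

With $k$ relevant features, every coefficient obeys the same formula after two substitutions. The squared norm becomes a number bounded below by a $\chi^2_{n-k+1}$ variable. The noise becomes a vector $r_i$ independent of $X_i$. Every $r_i$ is a matrix-weighted average of the same two vectors, $\epsilon$ and $\rho h$, so one estimate bounds them all.

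### 1.3 CONTRIBUTIONS

1. **A Short Proof:** Sections A–C prove the theorem without importing any lemma. They use no singular value estimates, random singular vectors or normal cones. One Gaussian tail bound covers signal and noise, on and off the support.
2. **Explicit Constants:** The result holds for all $n$ and all $1\le k<d$, and includes noiseless data.
3. **A Precise Statement:** The printed hypothesis in GGSL omits a factor $\mu$ that appears in its proof, and (2) does not say whether its constants are uniform as $\gamma\to0$. We show that the factor is needed and that the constants cannot be uniform.

## 2 A CONDITION FOR EXACTNESS OF THE BOOLEAN RELAXATION

Let $I_s\subset[d]$ have $k$ elements, let $I_n$ be its complement, and let $u^*$ be the indicator vector of $I_s$. Define the residual, the scaled correlations and the scores by

$$r=M(u^*)^{-1}y,\qquad z_i=\frac{X_i^\top r}{\rho},\qquad s_i=\frac\rho2z_i^2-2\mu(Hu^*)_i. \tag{3}$$

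The following is the criterion of Pilanci et al. (2015) and GGSL, in a strict form that also gives uniqueness.

**Theorem 2.1.** *If some $\lambda\ge0$ satisfies $s_i>\lambda\ge s_j$ for all $i\in I_s$ and $j\in I_n$, then $u^*$ is the unique minimizer of (1).*

Section A contains the proof.

## 3 THEORETICAL GUARANTEES ON THE RANDOM ENSEMBLE

Let $1\le k<d$. The design $X$ has independent $\mathcal N(0,1)$ entries. The vector $w$ has entries $\pm1/\sqrt k$ on $I_s$ and vanishes on $I_n$. The response is

$$y=Xw+\epsilon,\qquad \epsilon\sim\mathcal N(0,\gamma^2I)\ \text{ independent of }X.$$

Take $H=L$, the Laplacian of a graph on $[d]$, and put

$$S=\max_{j\in I_n}|\{i\in I_s:i\sim j\}|,\qquad N=\max_{i\in I_s}|\{j\in I_n:j\sim i\}|.$$

GGSL draws the signs at random, and draws the graph with edge probabilities $p$ within and $q$ between the two classes. We allow any fixed signs and any fixed graph. Conditioning then covers that model for all $p$ and $q$.

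**Theorem 3.1.** *Let $\rho=n^{1/2+\delta}$ with $\delta>0$, and suppose that $\rho\ge6.8\,\mu k(S+N)$. Then $u^*$ is the unique minimizer of (1) with probability at least*

$$1-d\,e^{-m/600},\qquad m=\min\Big\{\frac{n^{2\delta}}{\gamma^2k},\ n^{1-2\delta},\ \frac nk\Big\}, \tag{4}$$

*where the first entry is $+\infty$ if $\gamma=0$. In particular, for every $\gamma>0$ the probability exceeds*

$$1-d\exp\Big(-c\,\frac{n^{2\delta}}{\gamma^2k}\Big)-d\exp\Big(-\frac{n^{1-2\delta}}{600}\Big) \tag{5}$$

*with $c=\min\{1,\gamma^2\}/600$. One may take $c=1/600$ whenever $\gamma^2n^{1-2\delta}\ge1$ or $k\le n^{2\delta}$.*

Bound (5) is (2). For fixed $\gamma>0$ and $\delta<1/2$, it holds with the absolute constant $1/600$ once $n\ge\gamma^{-2/(1-2\delta)}$, however $k$ and $d$ grow. For $\delta\ge1/2$ it is vacuous. The hypothesis on $\rho$ is the one derived in Section D of GGSL. The printed hypothesis $\rho\ge6.8\,k(S+N)$ implies it when $\mu\le1$.

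Section B deduces the theorem from the following estimate, which is proved in Section C and does not involve the graph.

**Lemma 3.2.** *If $k\le n/10$ and $0<\rho\le n/10$, then*

$$\mathbb P\Big[\|z-w\|_\infty>\frac1{5\sqrt k}\Big]\le4d\,e^{-\theta},\qquad \theta=\frac1{100}\Big(\frac{\gamma^2kn}{\rho^2}+\frac kn\Big)^{-1}.$$

At $\rho=n/10$, the lemma and the argument of Section B give recovery with high probability from $O((1+\gamma^2)k\log d)$ samples, provided that the graph condition on $\rho$ holds. Section E treats the normalized Laplacian.

## 4 LIMITS OF THE GUARANTEE

The next result explains the roles of $\mu$ and $n/k$ in Theorem 3.1. It is proved in Section D and is not used in the main proof.

**Theorem 4.1.** *In the ensemble of Section 3, the following hold for every $\rho>0$, $\mu\ge0$ and $\gamma\ge0$.*

*(a) If $\|z-w\|_\infty\le1/(5\sqrt k)$ and $\rho\le2.7\,\mu k(S+N)$, then $u^*$ does not minimize (1).*

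*(b) If $k\le n$, then $u^*$ fails to minimize (1) with probability at least $\frac13e^{-13n/k}$.*

By (a), the factor $\mu$ is needed. When $\mu\ge3$, the choice $\rho=6.8\,k(S+N)$ fails on the high-probability event of Lemma 3.2.

By (b), the bound (2) cannot hold with absolute constants if $\gamma$ may vanish arbitrarily fast. Take $n=k^4$, $d=2k$, $\delta=1/16$, $\gamma=1/n$ and $\mu=1$. Since $S+N\le2k$, every graph satisfies the hypothesis for large $n$. Absolute constants in (2) would bound the failure probability by $\exp(-\Omega(n^{7/8}))$, whereas it is at least $\frac13\exp(-13n^{3/4})$.

## 5 CONCLUSION

Exact recovery by the graph-guided Boolean relaxation follows from one tangent inequality, two linear identities and scalar tail bounds. The argument gives the guarantee of GGSL with explicit constants. It also identifies the exponent $n/k$ that limits any such guarantee as the noise vanishes.

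## REFERENCES

- Anonymous. Graph-guided sparse learning via Boolean relaxation. Manuscript under double-blind review, n.d.
- D. Bertsimas, J. Pauphilet, and B. Van Parys. Sparse regression: Scalable algorithms and empirical performance. *Statistical Science*, 2020. arXiv:1902.06547.
- H. Dong. On the exact recovery of sparse signals via conic relaxations. arXiv:1603.04572, 2016.
- C. Dossal, M.-L. Chabanol, G. Peyré, and J. Fadili. Sharp support recovery from noisy random measurements by $\ell_1$ minimization. *Applied and Computational Harmonic Analysis*, 2012. arXiv:1101.1577.
- N. El Karoui. Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445, 2013.
- J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory*, 50(6):1341–1344, 2004.
- Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936, 2022.
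- M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151:63–87, 2015.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
- M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.
- Y. Wang, Y. Zhou, X. Huang, K. Huang, J. Zhang, and J. Ma. Learning sparse group models through Boolean relaxation. In *International Conference on Learning Representations*, 2023.

# Supplementary Material

## A PROOF OF THEOREM 2.1

Let $u\in\mathcal U$ and $M=M(u)$. Expanding $(y-Mr)^\top M^{-1}(y-Mr)\ge0$ and $(u-u^*)^\top H(u-u^*)\ge0$ gives

$$y^\top M^{-1}y\ge2r^\top y-\|r\|^2-\rho\sum_iu_iz_i^2,\qquad u^\top Hu\ge2u^\top Hu^*-u^{*\top}Hu^*.$$

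Both are equalities at $u=u^*$. Since $\lambda\ge0$ and $\sum_i(u_i^*-u_i)\ge0$, it follows that

$$\Psi(u)-\Psi(u^*)\ge\sum_is_i(u_i^*-u_i)\ge\sum_i(s_i-\lambda)(u_i^*-u_i).$$

Every term of the last sum is nonnegative. If $u\ne u^*$, the constraint $\sum_iu_i\le k$ forces $u_i<1$ for some $i\in I_s$, and that term is positive. $\square$

## B PROOF OF THEOREM 3.1

Up to sign, $(Lu^*)_i$ counts the neighbors of $i$ in the other class. Thus

$$0\le(Lu^*)_i\le N\quad(i\in I_s),\qquad 0\le-(Lu^*)_j\le S\quad(j\in I_n). \tag{6}$$

Suppose that $\|z-w\|_\infty\le1/(5\sqrt k)$. Then $|z_i|\ge0.8/\sqrt k$ on $I_s$ and $|z_j|\le0.2/\sqrt k$ on $I_n$. The hypothesis gives $2\mu(S+N)\le\rho/(3.4k)<0.3\rho/k$, so

$$s_i\ \ge\ 0.32\frac\rho k-2\mu N\ >\ \lambda:=0.02\frac\rho k+2\mu S\ \ge\ s_j\qquad(i\in I_s,\ j\in I_n).$$

By Theorem 2.1, $u^*$ is the unique minimizer.

To prove (4), we may assume that $x:=de^{-m/600}\le1$. Since $d\ge2$, this gives $m>100$. Hence $k\le n/10$ and $\rho=n/\sqrt{n^{1-2\delta}}\le n/10$. Lemma 3.2 applies with $\theta\ge m/200$, so the failure probability is at most $4de^{-m/200}\le x^3\le x$.

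Bound (5) is negative for $\delta\ge1/2$. For $\delta<1/2$, all the claims about (5) follow from (4) and

$$\frac nk=\gamma^2n^{1-2\delta}\cdot\frac{n^{2\delta}}{\gamma^2k}=\frac{n^{2\delta}}{k}\cdot n^{1-2\delta},\qquad n^{1-2\delta}\ge1.\qquad\square$$

## C PROOF OF LEMMA 3.2

**Step 1: Delete one column.** For each $i\in[d]$, define

$$B_i=\Big(I+\frac1\rho\sum_{j\in I_s\setminus\{i\}}X_jX_j^\top\Big)^{-1},\qquad r_i=B_i(y-w_iX_i),\qquad a_i=X_i^\top B_iX_i.$$

The vector $r_i$ is a function of $\epsilon$ and the other columns, so it is independent of $X_i$. For $i\in I_n$ we have $w_i=0$ and $r_i=r$, so

$$z_i-w_i=X_i^\top r_i/\rho. \tag{7}$$

For $i\in I_s$, the equation $M(u^*)r=y$ reads $B_i^{-1}r+z_iX_i=y$. Equivalently, $r=r_i-(z_i-w_i)B_iX_i$. Taking the inner product with $X_i$ gives $\rho z_i=X_i^\top r_i-(z_i-w_i)a_i$, that is,

$$z_i-w_i=\frac{X_i^\top r_i-\rho w_i}{\rho+a_i}. \tag{8}$$

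**Step 2: Bound $a_i$ and $r_i$.** For $i\in I_s$, let $P_i$ be the orthogonal projection onto the orthogonal complement of the other $k-1$ support columns. It is independent of $X_i$ and almost surely has rank $n-k+1$. The positive definite matrix $B_i$ is the identity on the range of $P_i$, so $B_i\succeq P_i$. Therefore

$$a_i\ge\|P_iX_i\|^2\sim\chi^2_{n-k+1}.$$

Next let $Z$ be the $n\times k$ matrix of support columns. Fix an orthogonal matrix $Q$ whose first column is the unit vector $(w_j)_{j\in I_s}$. Then $ZQ$ also has independent standard normal entries. Let $g$ be the component of its first column orthogonal to its other columns. As above, $\|g\|^2\sim\chi^2_{n-k+1}$.

The vector $h=g/\|g\|^2$ satisfies $(ZQ)^\top h=e_1$, so $X_j^\top h=w_j$ for all $j\in I_s$. Consequently, for every $i\in[d]$,

$$r_i=B_i\Big(\epsilon+\sum_{j\in I_s\setminus\{i\}}X_jX_j^\top h\Big)=B_i\,\epsilon+(I-B_i)\,\rho h. \tag{9}$$

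The eigenvalues of $B_i$ lie in $[0,1]$. In an orthonormal eigenbasis, each coordinate of $r_i$ is therefore a convex combination of the corresponding coordinates of $\epsilon$ and $\rho h$. Hence

$$\|r_i\|^2\le\|\epsilon\|^2+\rho^2/\|g\|^2.$$

**Step 3: Take a union bound.** Let $\mathcal E$ be the event that $\|\epsilon\|^2\le2\gamma^2n$ and that the $k+1$ chi-square variables of Step 2 are all at least $n/2$. Apply Markov's inequality with $\mathbb E\,e^{t\chi^2_\nu}=(1-2t)^{-\nu/2}$ at $t=1/4$ and $t=-1/2$. Since $n-k+1\ge0.9n$,

$$\mathbb P[\chi_n^2>2n]\le e^{-n/2}2^{n/2},\qquad \mathbb P[\chi^2_{n-k+1}<n/2]\le e^{n/4}2^{-0.45n}.$$

Both bounds are at most $e^{-n/20}\le e^{-\theta}$, so $\mathbb P[\mathcal E^c]\le(k+2)e^{-\theta}$. On $\mathcal E$ we have

$$a_i\ge n/2\ge5\rho\quad(i\in I_s),\qquad \|r_i\|^2\le R^2:=2\gamma^2n+2\rho^2/n\quad(i\in[d]).$$

Put $\tau=1/(5\sqrt k)$. Conditionally on $r_i$ alone, $X_i^\top r_i$ has law $\mathcal N(0,\|r_i\|^2)$. For each $i\in[d]$, the normal tail bound gives

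$$\mathbb P\big[\,|X_i^\top r_i|>\rho\tau\ \text{ and }\ \|r_i\|\le R\,\big]\le2\exp\Big(-\frac{\rho^2\tau^2}{2R^2}\Big)=2e^{-\theta}.$$

Thus, except with probability $(k+2+2d)e^{-\theta}\le4de^{-\theta}$, the event $\mathcal E$ holds and $|X_i^\top r_i|\le\rho\tau$ for all $i$. In that case (7) gives $|z_i-w_i|\le\tau$ on $I_n$. On $I_s$ we have $|w_i|=5\tau$, and (8) gives

$$|z_i-w_i|\le\frac{\rho\tau+5\rho\tau}{\rho+5\rho}=\tau.\qquad\square$$

## D PROOF OF THEOREM 4.1

Differentiating (1) gives $\partial_i\Psi(u^*)=-s_i$. For $i\in I_s$ and $j\in I_n$, the direction $e_j-e_i$ is feasible at $u^*$. So $u^*$ can be a minimizer only if $s_i\ge s_j$ for all such pairs.

(a) Choose $i$ and $j$ attaining $N$ and $S$. Since $|z_i|\le1.2/\sqrt k$,

$$s_i-s_j\le0.72\frac\rho k-2\mu(S+N)\le\Big(0.72-\frac2{2.7}\Big)\frac\rho k<0.$$

(b) Fix $j\in I_n$, and let $Z$ be the matrix of support columns. If $u^*$ is a minimizer, (6) forces $z_j^2\le z_i^2$ for every $i\in I_s$. Summing over $i$ gives

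$$k(X_j^\top r)^2\le\|Z^\top r\|^2\le\|Z\|_{\rm op}^2\|r\|^2.$$

The vector $r$ is almost surely nonzero and depends only on $(Z,\epsilon)$. Hence $\xi=X_j^\top r/\|r\|$ is standard normal and independent of $Z$.

An $n\times k$ standard Gaussian matrix satisfies $\mathbb E\|Z\|_{\rm op}\le\sqrt n+\sqrt k$ (Gordon's bound; Vershynin, 2012, Theorem 5.32). By Markov's inequality, $\|Z\|_{\rm op}\le4\sqrt n$ with probability at least $1/2$. With $t=\sqrt{n/k}\ge1$, the failure probability is therefore at least

$$\tfrac12\,\mathbb P[|\xi|>4t]\ge\mathbb P[4t<\xi<5t]\ge\frac{e^{-25t^2/2}}{\sqrt{2\pi}}\ge\tfrac13e^{-13n/k}.\qquad\square$$

## E THE NORMALIZED LAPLACIAN

Suppose that the graph has no isolated vertices, and let $H=\tilde L$ be its normalized Laplacian. Then $(\tilde Lu^*)_i\le1$ for $i\in I_s$. If $j\in I_n$ has $b$ neighbors in $I_s$, then

$$-(\tilde Lu^*)_j\le b/\sqrt{\deg j}\le\sqrt b\le\sqrt S.$$

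Section B uses only the upper bounds in (6), so it applies with $(N,S)$ replaced by $(1,\sqrt S)$. Theorem 3.1 thus holds for $\tilde L$ under $\rho\ge6.8\,\mu k(\sqrt S+1)$, which is the condition in Section E of GGSL.
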